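\documentclass[12pt,leqno]{amsart}
\usepackage{amssymb}
\usepackage[hidelinks]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{dfn}[thm]{Definition}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\ep}{\varepsilon}

\begin{document}

\title[Costly Winnings and Hidden Investments]{Blotto Games with Costly Winnings and Hidden Investments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In the $n$-stage Blotto game with costly winnings of I.~Nowik and T.~Nowik, a player's equilibrium investment depends on the resources his opponent has left. We ask what a player can guarantee if he knows the initial resources, but afterwards sees only who wins each stage. We take equal payoffs and equal fees, and fix the fraction $c\in(0,1)$ of the total resources needed for fees and the fraction $q\in(0,1)$ held by the opponent. We show that as $n\to\infty$, the expected number of stages lost through not seeing the investments is bounded if $c\le\frac12$, is asymptotic to an explicit multiple of $\ln n$ if $\frac12<c<\frac1{1+q}$, and is of order $\sqrt n$ if $c>\frac1{1+q}$.
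\end{abstract}

\maketitle

\section{Introduction}\label{intro}

We study the Blotto game with costly winnings of Nowik and Nowik \cite{nn}, when a player cannot see the investments of his opponent. In this game two players with limited resources compete over $n$ consecutive stages. Each stage is awarded by a lottery with odds proportional to the two investments, and its winner then pays a maintenance fee out of his resources. Suppose that every stage is worth $1$ and carries the same fee $c$. It is shown in \cite{nn} that for large enough resources, a player guarantees a share of the stages equal to his share of the resources, by investing
\begin{equation}\label{NN}
\frac At-\frac{cA}{A+B}
\end{equation}
when $t$ stages remain and he and his opponent hold $A$ and $B$.

The opponent's resource $B$ enters \eqref{NN} only through the fee. Without fees a player divides his resource evenly, and has no use for information about his opponent. With fees he is apparently required to follow his opponent's accounts throughout the game. Our question is whether this is really necessary. We call a player \emph{blind} if he knows the initial resources, but during the game learns only the winner of each stage.

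We choose the unit of resource so that the players start with $pn$ and $qn$, where $p+q=1$. Then $c$ is the fraction of all resources needed for maintaining all $n$ stages. We fix $p,c\in(0,1)$ and let $n$ grow. A player who sees the investments can guarantee $pn$ up to a bounded error (Proposition~\ref{inf}). Write the best guarantee of a blind player as $pn-L_n$. Our main result, Theorem~\ref{main}, is that
$$L_n=\begin{cases}
O(1) & \text{if } c\le\frac12,\\[2pt]
\big(q\Psi(c)+o(1)\big)\ln n & \text{if } \frac12<c<\frac1{1+q},\\[2pt]
\Theta(\sqrt n) & \text{if } \frac1{1+q}<c<1,
\end{cases}$$
where $\Psi$ is the explicit function \eqref{Psi}, which is positive for $c>\frac12$. We do not determine the order of $L_n$ at the single value $c=\frac1{1+q}$. The upper bounds extend to $m$ players (Theorem~\ref{tm}).

The two thresholds come from two different ways of exploiting a blind player, which we describe informally. The first is to keep a secret surplus or deficit, and to work off the fraction $k/t$ of it when $t$ stages remain. This is profitable when $1-c<k<1$, and the secret lasts when $k<\frac12$. The two conditions are compatible exactly when $c>\frac12$. The second way is to overspend slightly, and run out shortly before the end. Each unit overspent takes $p$ wins from the blind player and leaves him $1/q$ uncontested stages. But he has kept only $p/q$ for these stages, which pays for $\frac p{cq}$ wins in place of the usual $\frac pq$. This fails to compensate him exactly when $c>\frac1{1+q}$.

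Blotto games go back to Borel \cite{b}. For the lottery version without fees, proportional division of the resources is an equilibrium both in simultaneous play (\cite{f}, \cite{dm}) and in sequential play (\cite{aci}, and see \cite{kks} for the majority objective). Uncertainty about the opponent's budget has been studied in Richman and other bidding games (\cite{llpu}, \cite{ajz}) and in the one-shot General Lotto game \cite{pcam}. The closest result known to us is that of Fikioris, Kleinberg, Kolumbus, Mansour and Tardos \cite{fk}, for a different game. They show that in $n$ sequential first or second price auctions, a bidder who holds the fraction $p$ of the money and adjusts his bid according to his own payments wins $pn-O(\sqrt n)$ times. We adapt their rule, and their analysis by a Lagrange multiplier and a potential, in Proposition~\ref{pace}. To get below $\sqrt n$ we let the multiplier be a martingale, a device from stochastic programming \cite{rw}. Our logarithmic lower bound uses the argument of the van Trees inequality \cite{gl}, and the gradual use of a secret there is in the spirit of Kyle's insider \cite{k}.

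The question is also suggested by the origin of the game. It grew out of a model of motor-neurons competing for muscle-fibers \cite{n}. A competitor of this kind is directly affected by its own wins, but can hardly be assumed to know what its rivals have left.

In Section~\ref{tg} we give the rules and two auxiliary strategies. Section~\ref{bl} treats the blind player and Section~\ref{op} his opponent, and in Section~\ref{g} we pass to $m$ players.

\section{The 2-person game}\label{tg}

The players PI, PII both know the following parameters.
\begin{enumerate}
\item The number $n$ of stages, each of which has payoff $1$.
\item Their initial resources $pn$ and $qn$, where $p,q>0$ and $p+q=1$.
\item The fee $c$, where $0<c<1$. We write $\beta=1-c$.
\end{enumerate}

We label the stages $t=n,n-1,\dots,1$, by the number of stages still to be played. The players enter stage $t$ with resources $A_t,B_t$, and we put $T_t=A_t+B_t$. They simultaneously choose investments $x_t,y_t\ge0$, which are deducted from their resources. PI wins with probability $s_t=\frac{x_t}{x_t+y_t}$ and PII wins otherwise, except that if $x_t=y_t=0$ there is no winner and $s_t=0$. The winner pays $c$, and a positive investment is allowed only if it leaves enough for this payment. As in \cite{nn}, the last stage carries no fee.

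Let $X_t$ be the indicator that PI wins stage $t$, let $N_t$ be the number of his wins before stage $t$, and let $N$ be his total number of wins. When discussing one stage we drop the index $t$, and a prime denotes the value at the next stage.

An \emph{informed} strategy may depend on all past investments and winners. A \emph{blind} strategy may depend only on the player's own past investments and on the past winners. Both may use private randomization. We define
$$L_n=pn-\sup\,\inf\,\E N,$$
where the supremum is over blind strategies of PI and the infimum is over informed strategies of PII. The letters $C,\ep$ denote positive constants which may change from line to line. These, and the constants in $O(\cdot)$, depend only on $p$, $c$ and any parameters shown as subscripts.

We will need two strategies for finishing the game from an intermediate position. Let
$$v(t,A,T)=\frac{tA}{\max(T,ct)}.$$

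\begin{prop}\label{const}
Suppose that $t\ge1$ stages remain and the resources are $A,B\ge0$. Let $T=A+B$ and $v=v(t,A,T)$.
\begin{enumerate}
\item[(a)] PI has a blind strategy, depending on $t,A,T$, which guarantees $v-2\sqrt t$ expected wins in these stages.
\item[(b)] PII has a strategy which holds PI to $v+2\sqrt t$ expected wins in these stages.
\end{enumerate}
The same is true with the players interchanged.
\end{prop}

\begin{proof}
(a) We may assume $A>0$. Let first $T>ct$, and put $x=\frac{A-cv}t=\frac{A(T-ct)}{tT}>0$. PI invests $x$ until he has $\lfloor v\rfloor$ wins, and then invests $0$. This is allowed since $tx+cv=A$.

If he never reaches $\lfloor v\rfloor$ wins, then PII wins at least $t-v+1$ stages and pays at least $t-v$ fees. In that case $\sum(x+y)\le T-ct$, so by convexity $\sum s\ge\frac{t^2x}{T-ct}=v$. Thus in every case PI has at least $v-1-|\sum(X-s)|$ wins. The last sum is a martingale with variance at most $t/4$, so PI expects at least $v-\frac32\sqrt t$ wins.

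This argument uses $T$ only as an upper bound for $A+B$. So if $T\le ct$, we may apply it with a number slightly larger than $ct$ in place of $T$.

(b) If $T>ct$ then $v(t,B,T)=t-v$, and we apply (a) to PII. If $T\le ct$ then PI cannot pay for more than $\frac Ac+1=v+1$ wins.
\end{proof}

In particular $L_n\le2\sqrt n$. However, a blind player does not know $T$ in the middle of the game. The next strategy does not require it, and this is where the threshold $\frac1{1+q}$ enters our upper bound. Note that the maximum of $2\sqrt{\mu At}-\mu T$ over $\mu>0$ is $tA/T$.

\begin{prop}\label{pace}
If $c(1+q)<1$, then there is $\delta_0>0$ with the following property. Suppose that $t\ge1/\delta_0$ stages remain and $|\frac At-p|\le\delta_0$. Then PI has a blind strategy, depending only on $t$ and $A$, which guarantees
$$2\sqrt{\mu At}-\mu T-C\sqrt t$$
expected wins in these stages, for every total resource $T$ and every $\mu$ with $|\mu-p|\le\delta_0$.
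\end{prop}

\begin{proof}
Let $a=\frac{A-c}t$ and $h=t^{-1/2}$. PI keeps a number $\xi$, initially $0$. At each stage he invests $x=\max(\xi,0)$ and then puts
$$\xi'=\xi+h(a-x-cX).$$
Since $X=0$ when $\xi\le0$, induction gives $-hc\le\xi\le a$. The sum of $x+cX$ over the first $j$ stages is $ja-\xi/h\le A$, whatever the outcomes, so all the investments are allowed.

Let $\pi=\frac xs+c=x+y+c$ if $x>0$, and $\pi=0$ if $x=0$. Then $\sum\pi\le T+c$. We construct a function $f$ on $[-c,a]$, whose size and Lipschitz constant are $O(1)$, such that at every stage
\begin{equation}\label{pc}
s+\mu\pi+f(\xi)(a-x-cs)-2\sqrt{\mu a}\ge0.
\end{equation}
For $\xi\le0$ we have $x=s=0$, and we may take the value $f_0=\max\big(\frac1c,\,2\sqrt{\mu/a}\,\big)$. For $\xi=x>0$ the value $f_1(x)=\frac{a-x}{ac}$ satisfies \eqref{pc}, since the left side is then
$$\frac{sx}a+\frac{\mu x}s+\mu c+\frac{(a-x)^2}{ac}-2\sqrt{\mu a}\ \ge\ \Big(\sqrt{\mu c}-\frac{a-x}{\sqrt{ac}}\Big)^2.$$

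We must join these two choices continuously. If we use $f_0$ for $x>0$, then since $1-cf_0\le0$ and $s\le1$, the left side of \eqref{pc} is at least
$$1-cf_0+\mu c+f_0(a-x)-2\sqrt{\mu a}.$$
At $x=0$, $a=\mu=p$, this equals $p\beta^2/c$ if $c\le\frac12$, and $1-c(1+q)$ if $c\ge\frac12$. Both are positive. So for small $\delta_0$ there is a constant $x_0>0$ such that $f_0$ satisfies \eqref{pc} for $0<x\le x_0$. As \eqref{pc} is affine in the value of $f$, we may take $f=(1-\frac\xi{x_0})f_0+\frac\xi{x_0}f_1$ on $[0,x_0]$, and $f=f_1$ beyond $x_0$.

If $F$ is a primitive of $f$, then $F(\xi')-F(\xi)=hf(\xi)(a-x-cX)+O(h^2)$. Hence $\sum f(\xi)(a-x-cX)=O(\frac1h+ht)=O(\sqrt t)$. We now sum \eqref{pc} over the stages, take expectations, and use $2t\sqrt{\mu a}=2\sqrt{\mu At}-O(1)$.
\end{proof}

The constant in our main result is
\begin{equation}\label{Psi}
\Psi=\Psi(c)=\max_{0<k\le1/2}\frac{\beta(k-\beta)(1-k)(1-2k)}{k^2}.
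\end{equation}
If $c\le\frac12$ then $\Psi=0$, attained at $k=\frac12$. If $c>\frac12$ then $\Psi>0$, attained at some $k\in(\beta,\frac12)$. From now on $k$ denotes such a maximizer, and we put
$$\kappa=\frac{\beta(1-2k)}k,\qquad b=\frac\beta{4k^2}.$$

\begin{prop}\label{par}
We have $2\beta+\kappa=2\sqrt{\beta b}$, \ $0<c-2\kappa\le2k^2$, \ $b>\frac14$, and $(1-\frac1{4b})\kappa^2=\Psi$.
\end{prop}

\begin{proof}
Both sides of the first equation equal $\beta/k$. If $c\le\frac12$ then $\kappa=0$ and $b=\beta$, and the rest is clear. Let $c>\frac12$. Under the substitution $k=\frac\beta{2\beta+\kappa}$, the expression in \eqref{Psi} becomes $\kappa(c-\kappa-k)$, whose derivative with respect to $\kappa$ is $c-2\kappa-2k^2$. So $c-2\kappa=2k^2$ at the maximum. Therefore
$$\Big(1-\frac1{4b}\Big)\kappa=\kappa-k(1-2k)=c-\kappa-k.$$
This gives the last equation, and $b>\frac14$ follows since $\Psi>0$.
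\end{proof}

\section{The blind player}\label{bl}

In this section we assume $c(1+q)<1$, which holds in particular when $c\le\frac12$. We let $t_0$ be a sufficiently large constant, and $n>t_0$. The blind player replaces the ratio $\frac A{A+B}$ in \eqref{NN} by a forecast $u$, which he corrects after each stage.

\begin{dfn}\label{st}
Let $a_t=A_t/t$, \ $\kappa_t=\kappa+t^{-1/12}$ and $u_n=p$. At stage $t$, PI invests $x_t=a_t-cu_t$, and then puts
$$u_{t-1}=u_t+(\kappa_t-c)\frac{X_t-u_t}{t-1}.$$
Let $\Delta_t=(a_t-p,u_t-p)$, and let $\tau$ be the first stage at which $|\Delta_t|>t^{-1/6}$ or $t=t_0$. On reaching stage $\tau$, PI abandons this rule. He continues with the strategy of Proposition~\ref{pace} if $\tau>t_0$, and invests $0$ from then on if $\tau=t_0$.
\end{dfn}

For $t>\tau$ the investment is close to $p\beta$ and $A_t\ge pt/2$, so it is positive and allowed, and we have $a'=a-c\frac{X-u}{t-1}$. The term $t^{-1/12}$ only serves to absorb errors. Without it the rule would be simply $x_t=(\beta+\kappa)\frac{A_t}t-\kappa p$.

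\begin{thm}\label{up}
If $c(1+q)<1$, then the strategy of Definition~\ref{st} guarantees PI the expected payoff $pn-q\Psi\ln n-C$.
\end{thm}

\begin{proof}
Fix a strategy of PII. We define a martingale $\mu_t$, which PI does not need to know, by $\mu_n=p$ and
$$\mu'=\mu+\omega\frac{X-s}{t-1},\qquad
\omega=\begin{cases}2\kappa_t-c-\frac{\kappa_t}{2b}&\text{if }|\mu-p|\le t^{-1/6},\\ 0&\text{otherwise.}\end{cases}$$
The steps of $\mu$ and $\Delta$ are $O(1/t)$, so $|\mu_t-p|\le2t^{-1/6}$ and $|\Delta_t|\le2t^{-1/6}$ for all $t\ge\tau$. Put
$$z=s-u,\qquad l=a-u,\qquad d=\mu+a-2u,\qquad Q(l,d)=l^2-ld+bd^2,$$
and for a small constant $\eta>0$ let
$$\Phi_t=N_t+A_t+\mu_t(t-T_t)-\frac tp\,Q(l_t,d_t)-\frac\eta p\,t^{11/12}|\Delta_t|^2.$$
Then $\Phi_n=pn$. We claim that at a stage $t>\tau$, given the past and both investments,
\begin{equation}\label{drift}
\E[\Phi'-\Phi]\ge-\frac{q\Psi}t-Ct^{-13/12}.
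\end{equation}

Since $T'=T-\frac xs-c$ does not depend on $X$, the expected change in the first three terms of $\Phi$ is
$$s-x-cs+\mu\Big(\frac xs+c-1\Big)=\frac{(s-\mu)(\beta s-x)}s=\frac Ps,$$
where $P=(z-d+l)(\beta z-l)$. For the fourth term we have
$$(l',d')=(l,d)+\frac z{t-1}(-\kappa_t,\,c-2\kappa_t)+\frac{X-s}{t-1}(-\kappa_t,\,c-2\kappa_t+\omega).$$
Writing $\Gamma=\beta+\kappa_t+2b(c-2\kappa_t)$, we get
$$\E[(t-1)Q']-tQ=-Q+z\big((\Gamma-\beta)d-cl\big)+\frac S{t-1},$$
where
$$S=z^2Q(-\kappa_t,\,c-2\kappa_t)+s(1-s)Q(-\kappa_t,\,c-2\kappa_t+\omega)=O(1).$$
For the fifth term, $\Delta'-\Delta$ has size $O(1/t)$ and mean $O(|z|/t)$, so for a constant $C_1$,
$$\E\big[(t-1)^{11/12}|\Delta'|^2\big]-t^{11/12}|\Delta|^2\le t^{-1/12}\Big(-\frac{|\Delta|^2}2+C_1z^2+\frac{C_1}t\Big).$$
Expanding, and using $\beta+c=1$, we find
$$P+Q-z\big((\Gamma-\beta)d-cl\big)=\beta z^2-\Gamma zd+bd^2.$$
Altogether $p\,\E[\Phi'-\Phi]\ge G-\frac St-Ct^{-13/12}$, where
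$$G=\Big(\frac ps-1\Big)P+\big(\beta z^2-\Gamma zd+bd^2\big)+\eta t^{-1/12}\Big(\frac{|\Delta|^2}2-C_1z^2\Big).$$

Let $R=(|\Delta|^2+d^2)^{1/2}$, so that $|l|\le2R$ and $R=O(t^{-1/6})$. We show that
\begin{equation}\label{G}
G\ge\ep t^{-1/12}(z^2+R^2).
\end{equation}
By Proposition~\ref{par}, for large $t$ we have $0<\Gamma\le2\sqrt{\beta b}-(4b-1)t^{-1/12}$. So the second term of $G$ is at least $\ep t^{-1/12}(z^2+d^2)$, and we fix $\eta$ so small that the sum of the second and third terms satisfies the bound \eqref{G}. Next, $P=\beta z^2+O(R|z|+R^2)$ and
$$G=\frac psP+O\big(R|z|+R^2+t^{-1/12}z^2\big).$$
Since $p/s\ge p$, there is a constant $C_2$ such that $G\ge p\beta z^2/2$ whenever $|z|>C_2R$ and $t$ is large, which gives \eqref{G} in this case. If $|z|\le C_2R$, then $s=p+O(R)$ and the first term of $G$ is $O(R^3)=O(t^{-1/6}R^2)$. So \eqref{G} holds again, for $t_0$ large.

Now if $|\mu-p|\le t^{-1/6}$, then by Proposition~\ref{par},
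$$S=O(z^2)+s(1-s)\Big(1-\frac1{4b}\Big)\kappa_t^2=pq\Psi+O\big(|z|+t^{-1/12}\big),$$
and by \eqref{G} the term $O(|z|/t)$ is at most $G+O(t^{-23/12})$. If $|\mu-p|>t^{-1/6}$, then $R\ge\ep t^{-1/6}$, so $G\ge\ep t^{-5/12}\ge S/t$. In both cases we obtain \eqref{drift}. Summing it gives
$$\E\Phi_\tau\ge pn-q\Psi\ln n-C.$$

It remains to compare $\Phi_\tau$ with the final payoff. If $\tau=t_0$, then $N\ge N_\tau\ge\Phi_\tau-C$. Suppose $\tau=t>t_0$. Since $Q=\frac14(a-\mu)^2+(b-\frac14)d^2$, we have
$$A+\mu t-2\sqrt{\mu At}=\frac{t(a-\mu)^2}{(\sqrt a+\sqrt\mu)^2}\le\frac tpQ+C\sqrt t.$$
Also $|\Delta|>t^{-1/6}$. So by Proposition~\ref{pace}, the conditional expectation of $N$ is at least
$$N_t+2\sqrt{\mu At}-\mu T-C\sqrt t\ \ge\ \Phi_t+\frac\eta p\,t^{7/12}-C\sqrt t\ \ge\ \Phi_t,$$
for $t_0$ large. Hence $\E N\ge\E\Phi_\tau-C$.
\end{proof}

\section{The informed opponent}\label{op}

We now allow any $0<c<1$. All the strategies of PII in this section are perturbations of \eqref{NN}, of the following form.

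\begin{dfn}\label{nom}
Fix a small $\delta>0$ and an integer $t_0<n$. PII keeps a \emph{nominal total} $\widehat T_t$, with $\widehat T_n=n$. At stage $t$ put
$$\lambda=\frac{\widehat T}t,\qquad r=\frac A{\widehat T},\qquad \hat x=r(\lambda-c),\qquad\hat y=(1-r)(\lambda-c).$$
Let $\tau$ be the first stage at which $|(\frac At-p,\lambda-1)|>\delta$ or $t=t_0$. At each stage $t>\tau$, PII invests $\hat y+\zeta$, for a perturbation $\zeta=\zeta_t$. Unless stated otherwise, he uses Proposition~\ref{const}(a) from stage $\tau$ on. The \emph{plain} strategy is the one with $\widehat T=T$ and $\zeta=0$.
\end{dfn}

We write $e=(T-\widehat T)/t$ for the hidden surplus per stage, and $w=x-\hat x$ for the deviation of PI. For $t>\tau$ we have $-1<w\le t$. Let
$$\psi(w)=\min(w^2,|w|),\qquad \Sigma=\E\sum_{t>\tau}\psi(w_t).$$

We say that the play is \emph{centered}, with bound $\Lambda\ge1$, if the following conditions hold. First, $|e_t|\le\Lambda t^{-1/2}$ for $t\ge\tau$, and $|\zeta_t|\le\Lambda t^{-1/2}$ for $t>\tau$. Second, there are $\sigma$-fields $\F_n\subseteq\F_{n-1}\subseteq\cdots$, where $\F_t$ consists of events preceding the lottery of stage $t$ and determines $A_t,\widehat T_t,x_t$, such that $\E[e_t\,|\,\F_t]=\E[\zeta_t\,|\,\F_t]=0$ for $t>\tau$. With the plain strategy the play is centered with $\Lambda=1$, even if PI is informed.

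\begin{prop}\label{cen}
Suppose that the play is centered, $\delta$ is sufficiently small in terms of $p,c$, and $t_0\ge(2\Lambda/\delta)^2$. Then the expected payoff of PII is at least
\begin{equation}\label{pay}
qn+\ep\Sigma-2\,\E\sqrt\tau+\E\sum_{t>\tau}g_t,
\end{equation}
where $g=p\big(\frac\zeta\beta-e\big)(e-\zeta)-C\delta(e^2+\zeta^2)$. Furthermore,
\begin{equation}\label{exit}
\E\sqrt\tau\le\sqrt{t_0}+C_{\Lambda,\delta}(1+\Sigma)^{2/3},\qquad
t_0\,\PP(\tau>t_0)\le C_{\Lambda,\delta}(\Sigma+\ln n).
\end{equation}
\end{prop}

\begin{proof}
Consider a stage $t>\tau$. We have $|e|,|\zeta|\le\delta/2$ and $1/t\le\delta^2$, so $y=q\beta+O(\delta)$ is positive and allowed, and $T>ct$. Put $\pi=x+y+c$. Given both investments, $T'=T-\pi$ and $\E A'=A-s\pi$. So the expected change in $N_t+tA_t/T_t$ is
$$D=s+(t-1)\frac{A-s\pi}{T-\pi}-\frac{tA}T=\Big(s-\frac AT\Big)\frac{T-t\pi}{T-\pi}.$$
In our variables this reads
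$$D(w,e,\zeta)=\Big(\frac{(1-r)w-r\zeta}{\lambda-c+w+\zeta}+\frac{re}{\lambda+e}\Big)(e-\zeta-w)\frac t{T'},$$
with $T'=t(\lambda+e)-\lambda-w-\zeta$, and $qt/2\le T'\le2t$. In particular
\begin{equation}\label{D0}
D(w,0,0)\le-\ep\psi(w).
\end{equation}

Let $Y_t$ be the number of wins of PII before stage $t$, plus $v(t,B_t,T_t)$. We claim that
\begin{equation}\label{Y}
\E[Y'-Y\,|\,\F_t]\ge\ep\psi(w)+\E[g\,|\,\F_t].
\end{equation}
If $T'\ge c(t-1)$, then the expected change in $Y$, given both investments, is $-D$.

Suppose $|w|\le1$. Then $T'\ge c(t-1)$, and the derivatives of $D$ up to third order are $O(1)$. Expand $D$ in $e,\zeta$ for fixed $w$. The constant term satisfies \eqref{D0}, and the linear terms have conditional mean $0$. At $w=0$ the quadratic terms are
$$r\Big(\frac e\lambda-\frac\zeta{\lambda-c}\Big)(e-\zeta)\frac t{(t-1)\lambda}.$$
So for $|w|\le1$ the quadratic terms and the remainder add up to
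$$p\Big(e-\frac\zeta\beta\Big)(e-\zeta)+O\big((\delta+|w|)(e^2+\zeta^2)\big).$$
The term $O(|w|(e^2+\zeta^2))$ is at most $\frac12|D(w,0,0)|+O(\delta(e^2+\zeta^2))$, and \eqref{Y} follows.

Suppose $w>1$. If $T'\ge c(t-1)$, we note that the first factor of $D$ is at least $q/3$, so $-D\ge qw/12$. If $T'<c(t-1)$, then $Y'-Y\ge\frac{B'}c-\frac{tB}T\ge\ep t\ge\ep w$. Since $g=O(\delta^2)$, we again get \eqref{Y}. Now \eqref{pay} follows from $Y_n=qn$, \eqref{Y} and Proposition~\ref{const}(a).

For \eqref{exit}, let $Z=(\frac At-p,\frac Tt-1)$. Then
$$Z'-Z=\frac1{t-1}\big(-w-c(X-r),\ e-\zeta-w\big),$$
and $s-r=O(|w|+|\zeta|)$. So for $\nu\in\{\frac34,1\}$, the expected change in $t^\nu|Z|^2$ is at most
$$t^{\nu-1}\Big(-\nu|Z|^2+C|Z|\Big(|w|+\frac\Lambda{\sqrt t}\Big)+C\,\frac{1+w^2}t\Big)\le C_\Lambda\big(\psi(w)+t^{\nu-2}\big),$$
where we used $|Z|\le1$ and $|w|\le t$. We have $Z_n=0$, and $|Z_\tau|\ge\delta/2$ if $\tau>t_0$. Hence
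$$\E[\tau^\nu;\,\tau>t_0]\le C_{\Lambda,\delta}\Big(\Sigma+\sum_{t=1}^nt^{\nu-2}\Big).$$
The case $\nu=\frac34$ and Jensen's inequality give the first bound in \eqref{exit}, and the case $\nu=1$ gives the second.
\end{proof}

For equal fees the theorem of \cite{nn} requires resources larger than $cn\ln n$, so it does not cover fixed $c$ and large $n$. We therefore check that $pn$ is still the right benchmark, so that $L_n$ measures the cost of blindness up to a bounded term.

\begin{prop}\label{inf}
The best expected payoff that an informed PI can guarantee is $pn+O(1)$. In particular $L_n\ge-C$.
\end{prop}

\begin{proof}
By Proposition~\ref{cen}, the plain strategy with constant $\delta,t_0$ gives PII at least $qn+\ep\Sigma-C(1+\Sigma)^{2/3}\ge qn-C$. This holds PI to $pn+C$. Interchanging the players, an informed PI guarantees $pn-C$.
\end{proof}

The main term of $g$ is positive when $e\ne0$ and $\zeta=ke$ with $\beta<k<1$. We now show how much of this gain PII can collect from a blind player.

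\begin{thm}\label{log}
If $\frac12<c<1$, then $L_n\ge(q\Psi-o(1))\ln n$.
\end{thm}

\begin{proof}
Recall that $\beta<k<\frac12$. Fix an integer $K\ge3$, then a small $\delta$, and then a large power $t_0$ of $K$. For each power $H$ of $K$ with $t_0<H\le n$, we call the stages $H/K<t\le H$ a \emph{block}. Before the first block PII plays the plain strategy. At the start of each block he draws a new independent secret $\theta\in[-1,1]$, with density $\frac{15}{16}(1-\theta^2)^2$.

Let $\phi(\sigma)=\sigma^k$ on $[0,\frac12]$, and extend $\phi$ linearly to $[\frac12,1]$ with $\phi(1)=0$. Within a block put
$$\Pi_t=\sqrt H\,\phi(t/H),\qquad\alpha_t=\Pi_t-\Pi_{t-1}.$$
The \emph{record} at stage $t$ consists of $x_j,X_j$ for all $j>t$, and the secrets of the earlier blocks. Let $\hat\theta_t$ be the conditional mean of $\theta$ given the record. PII uses Definition~\ref{nom} with
$$\widehat T_t=T_t-\Pi_t(\theta-\hat\theta_t),\qquad\zeta_t=\alpha_t(\theta-\hat\theta_t).$$

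We check that this is a strategy, and that against any blind PI the play is centered. The quantity $T_t-\Pi_t\theta$ is a function of the record. Indeed this holds at $t=H$ since $\Pi_H=0$, and in each stage the quantity decreases by $x+\hat y+c-\alpha_t\hat\theta_t$. So $\widehat T_t$ is a function of the record as well. Since PI is blind, $x_t$ is conditionally independent of $\theta$ given the record. The conditional density of $\theta$ is therefore proportional to
\begin{equation}\label{post}
(1-\theta^2)^2\prod_{j=t+1}^Hs_j^{X_j}(1-s_j)^{1-X_j},\qquad s_j=\frac{x_j}{x_j+\hat y_j+\alpha_j(\theta-\hat\theta_j)}.
\end{equation}
This does not involve the strategy of PI, so PII can compute $\hat\theta_t$. Let $\F_t$ be generated by the record and $x_t$. Since $\Pi_t/t$ and $\alpha_t$ are $O_K(H^{-1/2})$, the play is centered, with $\Lambda$ depending only on $K$ and $c$.

Let $V_t\le1$ be the conditional variance of $\theta$ given $\F_t$. For $t>\tau$,
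$$\E[g_t\,|\,\F_t]=p\Big(\frac{\alpha_t}\beta-\frac{\Pi_t}t\Big)\Big(\frac{\Pi_t}t-\alpha_t\Big)V_t-O_K(\delta/H).$$
For $t>H/2$ the coefficient of $V_t$ is $O(1/H)$, uniformly in $K$. For $t\le H/2$ put $\sigma=t/H$. Then $\Pi_t/t=\sigma^{k-1}/\sqrt H$ and $\alpha_t=(k+O(1/t))\Pi_t/t$, so
\begin{equation}\label{gain}
\E[g_t\,|\,\F_t]\ge\frac{p(k-\beta)(1-k)}\beta\cdot\frac{\sigma^{2k-2}}H\,V_t-O_K(\delta/H).
\end{equation}

We bound $V_t$ from below by the van Trees argument. Let $\ell_t$ be the derivative in $\theta$ of the logarithm of the density \eqref{post}. This density vanishes at $\pm1$, so integration by parts gives $\E[(\theta-\hat\theta_t)\ell_t\,|\,\F_t]=-1$. Expanding $(\theta-\hat\theta_t+\ell_t/J)^2$, we get for every $J>0$
\begin{equation}\label{vt}
V_t\ge\frac2J-\frac{\E[\ell_t^2\,|\,\F_t]}{J^2}.
\end{equation}
We have $\E\ell_H^2=10$. Given $\theta$ and $\F_j$, the increment of $\ell$ in a stage $j>\tau$ has mean $0$ and variance
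$$\frac{\alpha_j^2\,x}{y(x+y)^2}\le\alpha_j^2\Big(\frac p{q\beta^2}+C\delta+C\min(|w|,1)\Big).$$
Here $\min(|w|,1)\le\delta+\psi(w)/\delta$, and by the Cauchy--Schwarz inequality
$$\sum_{j=t+1}^H\alpha_j^2\le\int_\sigma^1\Big(\frac{d\phi}{d\sigma}\Big)^2\le\frac{k^2\sigma^{2k-1}}{1-2k}+2.$$
Let $\Sigma_H$ be the part of $\Sigma$ coming from our block, and put
$$J=\frac{pk^2\sigma^{2k-1}}{q\beta^2(1-2k)},\qquad\rho_H=\delta+\frac{\Sigma_H}{\delta H}+\PP(\tau>H/K).$$
Then $\E[\ell_t^2;\,t>\tau]\le J+C+O_K(\rho_H)$, and so by \eqref{vt},
$$\E[V_t;\,t>\tau]\ge\frac1J-\frac C{J^2}-O_K(\rho_H).$$

We insert this into \eqref{gain}. By \eqref{Psi}, the term $1/J$ contributes exactly $q\Psi/t$. The term $C/J^2$ contributes $O(\sigma^{-2k}/H)$, whose sum over the block is bounded uniformly in $K$, since $2k<1$. So the contribution of the block to $\E\sum_{t>\tau}g_t$ is at least
$$q\Psi\ln K-C-O_K(\rho_H).$$

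There are $\log_Kn-O_{t_0}(1)$ blocks, and $\sum_H\PP(\tau>H/K)\le\E\log_K\tau\le\E\sqrt\tau$. By Proposition~\ref{cen}, the expected payoff of PII is thus at least
\begin{multline*}
qn+\big(q\Psi\ln K-C-O_K(\delta)\big)\log_Kn\\
+\Big(\ep-O_K\Big(\frac1{\delta t_0}\Big)\Big)\Sigma-C_{K,\delta,t_0}(1+\Sigma)^{2/3}.
\end{multline*}
For $t_0$ large, the second line is bounded from below independently of $n$ and of the strategy of PI. The two payoffs add up to at most $n$, so
$$\liminf_{n\to\infty}\frac{L_n}{\ln n}\ge q\Psi-\frac C{\ln K}-O_K(\delta).$$
We let $\delta\to0$ and then $K\to\infty$.
\end{proof}

Beyond the second threshold, the simple strategy of Proposition~\ref{const} already has the best possible order of loss.

\begin{thm}\label{root}
If $\frac1{1+q}<c<1$, then $L_n\ge\ep\sqrt n$ for all large $n$.
\end{thm}

\begin{proof}
The assumption says that $\gamma=p\big(1-\frac\beta{cq}\big)$ is positive. Fix a small $\delta$, let $n$ be large, and put $h=n^{-1/2}$ and $t_0=\lceil\sqrt n/(q-3\delta)\rceil$. We test a blind strategy of PI against two strategies of PII. The first is the plain strategy. The second is given by Definition~\ref{nom} with
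$$\zeta_t=h,\qquad\widehat T_t=T_t+h(n-t),$$
followed by Proposition~\ref{const}(b) from stage $\tau$ on. It is allowed, since $B_t\ge(q-2\delta)t-\sqrt n\ge\delta t$ for $t>\tau$. We use the subscripts $0$ and $1$ for the two resulting distributions, and let $I$ be the event $\tau>t_0$.

For the plain strategy, Proposition~\ref{cen} gives
\begin{equation}\label{l0}
pn-\E_0N\ge\ep\Sigma-O_\delta(n^{1/4})\ge\ep_\delta\sqrt n\,\PP_0(I)-O_\delta(n^{1/4}).
\end{equation}

Under both strategies $\widehat T'=\widehat T-x-\hat y-c$. So $\widehat T$, $\hat y$ and $\tau$ are the same functions of the past investments and wins of PI. His probabilities of winning a stage are respectively $\hat s=\frac x{x+\hat y}$ and $s=\frac x{x+\hat y+h}$. As he is blind, the likelihood ratio of his observations up to stage $\tau$ is the product of the ratios for the single lotteries. Under $\PP_0$ each of these has conditional second moment
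$$1+\frac{h^2x}{\hat y(x+\hat y+h)^2}\le1+\frac Cn.$$
The likelihood ratio thus has bounded second moment, and by the Cauchy--Schwarz inequality
\begin{equation}\label{cont}
\PP_1(I)\le C\sqrt{\PP_0(I)}.
\end{equation}

Now consider the second strategy, and let $U_t=N_t+tA_t/\widehat T_t$. Its expected change in a stage $t>\tau$ is
$$D(w,0,0)+(s-\hat s)\Big(1-\frac{c(t-1)}{\widehat T'}\Big),\qquad s-\hat s=\frac{-hx}{(x+\hat y)(x+\hat y+h)}.$$
Since $\widehat T'\ge qt/2$, the second term is $-ph+O\big(h\delta+h\min(|w|,1)\big)$. By \eqref{D0} the sum of the two terms is at most $-ph+O(h\delta)$. As $\E_1(n-\tau)\ge(n-t_0)(1-\PP_1(I))$, we get
$$\E_1U_\tau\le pn-p\sqrt n+O\big(\delta+\PP_1(I)\big)\sqrt n.$$

By Proposition~\ref{const}(b), the conditional expectation of $N-U_\tau$ is at most
\begin{equation}\label{rest}
v(\tau,A_\tau,T_\tau)-\frac{\tau A_\tau}{\widehat T_\tau}+2\sqrt\tau.
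\end{equation}
Both $A$ and $\widehat T$ are non-increasing, so $A_\tau\le(p+2\delta)\tau$ and $\widehat T_\tau\le(1+2\delta)\tau$. The function $v(\tau,A_\tau,\cdot)$ has Lipschitz constant $\frac{A_\tau}{c^2\tau}=O(1)$, and $0\le\widehat T_\tau-T_\tau\le\sqrt n$. Hence \eqref{rest} is always at most $C\sqrt n$. If $\tau=t_0$, it is at most
$$A_\tau\Big(\frac1c-\frac1{1+2\delta}\Big)+2\sqrt{t_0}\le\Big(\frac{p\beta}{cq}+O(\delta)\Big)\sqrt n.$$
Together with \eqref{cont}, this gives
$$pn-\E_1N\ge\Big(\gamma-O(\delta)-C\sqrt{\PP_0(I)}\Big)\sqrt n.$$
We fix $\delta$ so that the term $O(\delta)$ is at most $\gamma/2$. Then either $pn-\E_1N\ge\gamma\sqrt n/4$, or $\PP_0(I)\ge\ep$ and \eqref{l0} gives $pn-\E_0N\ge\ep\sqrt n$.
\end{proof}

Combining the bounds for the two players, we obtain our main result.

\begin{thm}\label{main}
Fix $p,c\in(0,1)$, and let $q=1-p$. In the $n$-stage game with payoffs $1$, fee $c$ and initial resources $pn,qn$, the loss $L_n$ of a blind PI behaves as follows when $n\to\infty$.
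\begin{enumerate}
\item If $c\le\frac12$, then $L_n$ is bounded.
\item If $\frac12<c<\frac1{1+q}$, then $L_n/\ln n\to q\Psi(c)>0$.
\item If $\frac1{1+q}<c<1$, then $\ep\sqrt n\le L_n\le2\sqrt n$ for all large $n$.
\end{enumerate}
\end{thm}

\begin{proof}
Statement (1) follows from Theorem~\ref{up}, where now $\Psi=0$, and Proposition~\ref{inf}. Statement (2) follows from Theorems \ref{up} and \ref{log}. Statement (3) follows from Theorem~\ref{root} and Proposition~\ref{const}(a).
\end{proof}

For players with equal resources the two thresholds are $c=\frac12$ and $c=\frac23$. At $c=\frac1{1+q}$ our results give only $(q\Psi-o(1))\ln n\le L_n\le2\sqrt n$. We also remark that although the game does not have a fixed sum, the logarithmic loss in (2) is an actual gain for PII, since the proof of Theorem~\ref{log} bounds his own payoff. We make no such claim for (3).

\section{The $m$-person game}\label{g}

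The guarantees carry over to the $m$-person game of \cite{nn}, again with payoffs $1$ and fee $0<c<1$. Here $m\ge2$, and player $P_i$ starts with $p_in$, where the $p_i>0$ are fixed and add up to $1$. Each stage is won with probabilities proportional to the $m$ investments, and the other rules are unchanged. Constants may now depend on $c,p_1,\dots,p_m$.

\begin{thm}\label{tm}
Player $P_i$ has a blind strategy which guarantees $p_in-2\sqrt n$, and if $c(2-p_i)<1$ he has one which guarantees $p_in-(1-p_i)\Psi(c)\ln n-C$. This holds even if his opponents are informed and act together. If $c\le\frac12$ and all players use the latter strategies, then no player can gain more than a constant by deviating, even to an informed strategy.
\end{thm}

\begin{proof}
Merge the opponents of $P_i$ into one player, who holds the sum of their resources and makes the sum of their investments. If this sum is positive, then one of them has kept enough for the fee, so the merged investment is allowed in the 2-person game with $p=p_i$. The strategies of Proposition~\ref{const} and Definition~\ref{st} use only the wins of $P_i$ himself, so Proposition~\ref{const}(a) and Theorem~\ref{up} give the two guarantees.

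If $c\le\frac12$, then $c(2-p_j)<1$ for all $j$, and $\Psi(c)=0$. Whatever $P_i$ does, each other player $P_j$ expects at least $p_jn-C$. This leaves $P_i$ at most $p_in+(m-1)C$, while his blind strategy gives him at least $p_in-C$.
\end{proof}

\end{document}
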